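# Secrecy Capacity Region of the Degraded Gaussian Relay Broadcast Channel with a Strong Relay at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded Gaussian relay broadcast channel of Dai, Yu and Ma, with one common and one confidential message, under weak secrecy. When the relay output is fed back securely to the transmitter, we find the secrecy capacity region in closed form. Our main result is that this region can be approached without feedback if the noise variances are positive and the relay power exceeds an explicit affine function of the transmitter power. The gap is $O(P^{-1/2})$ bits, where $P$ is the smaller power. For arbitrary power ratios, the same holds at all confidential rates above an explicit constant. The transmitter is deterministic, and the relay, although strictly causal, cancels the confidential signal in the air while decoding it. If the legitimate receiver has no noise beyond that of the relay, this strategy gives the exact secrecy capacity for deterministic transmitters at every SNR.

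**Index Terms.** Confidential messages, entropy power inequality, feedback, relay broadcast channel, secrecy capacity region.

## I. Introduction

Wyner [1] showed that a transmitter can hide a message from a noisier eavesdropper by randomizing its codewords. Csiszár and Körner [2] added a common message, and Liang, Poor and Shamai [3] solved the Gaussian case. For relaying without secrecy, Cover and El Gamal [4] found the capacity of the degraded relay channel. Bhaskaran [5] found the capacity region of the degraded Gaussian relay broadcast channel; see also [6].

Lai and El Gamal [7] joined the two subjects and proposed decode-and-forward (DF) and noise-forwarding (NF) strategies for a trusted relay. Dai, Yu and Ma [8] extended these strategies to the relay broadcast channel with confidential messages. For its degraded Gaussian version, their inner and outer bounds are far apart, and they posed the problem of closing the gap. To our knowledge, no bounds on this region with a vanishing high-SNR gap have been published.

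In this paper we determine the region exactly when the transmitter has feedback from the relay (Theorem 1). We then construct a strategy that needs no feedback (Theorem 2). For positive noise variances, it approaches the feedback region at high SNR, provided that the relay is strong or the confidential rate exceeds a constant (Theorem 3). In a special case it is exactly optimal among deterministic transmitters (Theorem 4). The resulting rates also contradict the general outer bounds stated in [7] and [8].

Several earlier ideas are used.

- The recursion behind our strategy is that of Schalkwijk and Kailath [9]. Its secrecy with a physical feedback link was shown by Gündüz, Brown and Poor [10] and extended in [11].
- Removing an already known part of a signal to save power appears in [12]. Cancellation of leakage by an instantaneous relay appears in [13].
- The use of channel states or feedback signals as secret keys appears in [14]–[16]. The Gaussian trade-off between key rate and communication rate is due to Watanabe and Oohama [17].
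- Costa's entropy power inequality [18] was applied to secrecy converses in [19].
- Our quantizer is the likelihood encoder of [20], [21].

The new step is to carry out the Schalkwijk–Kailath subtraction in the air, with a transmitter that hears nothing and a relay that hears only the past.

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$. We write $V_i^j=(V_i,\dots,V_j)$ and omit the subscript when $i$ is the first index.

Section II gives the model and the main results. Section III gives consequences and comparisons, and Section IV concludes.

## II. Problem Formulation and the Main Results

The relay, receiver 1 and receiver 2 observe, respectively,
$$Y_1=X+Z_r,\qquad Y=Y_1+X_1+Z_1,\qquad Z=Y_1+X_1+Z_2. \tag{2.1}$$
The noises are independent, white and Gaussian, with variances $N_r>0$ and $0\le N_1<N_2$. The transmitter input $X$ and the relay input $X_1$ have average power constraints $P_1,P_2>0$.

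**Definition 1 (Channel encoder).** The messages $W_0,W_1$ are independent and uniform. The encoder maps them, possibly at random, to $X^n$. It is *deterministic* if $X^n$ is a function of the messages. With *feedback*, $X_i$ may also depend on $Y_1^{i-1}$. The receivers do not hear the feedback link.

**Definition 2 (Relay encoder).** The symbol $X_{1,i}$ is a function of $Y_1^{i-1}$ and the relay's private randomness $\omega$.

**Definition 3 (Decoder).** Receiver 1 estimates $(W_0,W_1)$ from $Y^n$. Receiver 2 estimates $W_0$ from $Z^n$.

A pair $(R_0,R_1)$ is achievable if some sequence of codes has these limiting rates, vanishing error probabilities, and $\frac1nI(W_1;Z^n)\to0$. The set of achievable pairs is $\mathcal C_s$. It is denoted by $\mathcal C_s^d$ for deterministic encoders and by $\mathcal C_s^f$ with feedback. These sets are closed and convex, and $\mathcal C_s^d\subseteq\mathcal C_s\subseteq\mathcal C_s^f$.

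Define
$$\Pi(\alpha)=P_1+P_2+2\sqrt{(1-\alpha)P_1P_2},\qquad f(p)=\frac12\log\frac{p+N_r+N_1}{N_r+N_1+pN_1/N_2}.$$
The function $f$ increases from $0$ towards $\frac12\log(N_2/N_1)$, and $f(p)\le C(p/N_r)$.

**Theorem 1 (Outer bound and feedback capacity region).** $\mathcal C_s\subseteq\mathcal C_s^f=\mathcal R^o$, where $\mathcal R^o$ consists of the nonnegative pairs that satisfy
$$R_0+R_1\le C\Big(\frac{\alpha P_1}{N_r}\Big),\qquad R_0\le C\Big(\frac{\Pi(\alpha)-p}{p+N_r+N_2}\Big),\qquad R_1\le f(p) \tag{2.2}$$
for some $0\le\alpha\le1$ and $0\le p\le\Pi(\alpha)$.

*Proof.* The converse is in Appendix A and the direct part is in Appendix D. ∎

**Remark 1.**

- Replacing $f(p)$ by $C(p/(N_r+N_1))$ gives the region without secrecy [5], [6].
- Appendix A also shows that codes without feedback satisfy
$$R_0+R_1+\tfrac1nI(X^n;Z^n|W_0)\le C(\alpha P_1/N_r)+o(1). \tag{2.3}$$
Whatever receiver 2 learns about the transmitter's randomization is therefore subtracted from the sum rate. To meet the first bound of (2.2), a code must hide the transmitted waveform itself, given $W_0$.

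The next strategy hides the waveform.

**Theorem 2 (Inner bound: cancellation strategy).** Let $q,p,\Delta>0$ and $g>1$ satisfy
$$\Delta\le N_rN_2/p, \tag{2.4}$$
$$g^2\le\frac{(p+N_r)^2}{N_r(p+N_r)+p\Delta}, \tag{2.5}$$
$$g^2\le\frac{p+N_r+N_1}{N_r+N_1+N_rN_1/\Delta}. \tag{2.6}$$
Put $\sigma^2=(g^2-1)N_r$ and $a=q\sigma^2/(q+\sigma^2)$. Let $0\le P_1'\le P_1-q$, $0\le P_2'\le P_2-q-p$ and $0\le\alpha\le1$. Let $\Pi'$ denote $\Pi$ with the powers $P_1',P_2'$. Then $\mathcal C_s^d$ contains every nonnegative pair with
$$R_1\le C\Big(\frac a{N_r}\Big),\qquad R_0\le\min\Big\{C\Big(\frac{\alpha P_1'}{a+N_r}\Big),\ C\Big(\frac{\Pi'(\alpha)}{p+N_r+N_2}\Big)\Big\}. \tag{2.7}$$

*Proof.* The common message is sent by DF. The confidential signal of block $b$ is $\theta_b=U_b+\theta_{b+1}/g$, where $U_b$ is a message codeword. Each block thus contains a scaled copy of the next one.

After decoding $U_b$, the relay holds a noisy preview of $\theta_{b+1}$, and in the next block it sends the negative of an unbiased estimate. Only the estimation error reaches the receivers. The relay computes this estimate from quantized observations. Receiver 1 decodes the quantization indices, which determine the message, while (2.4) keeps the message hidden from receiver 2. Appendix C gives the full proof. ∎

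For the main theorem, assume $N_1>0$. Let $p^*$ be the positive solution of
$$N_1\,\frac{p(p+N_r)(p+N_r+N_2)}{p+N_r+N_1}=N_rN_2^2. \tag{2.8}$$
It is unique because the left side is increasing. Define the following constants, which depend only on the noise variances:
$$R^*=f(p^*),\qquad \gamma^*=\max\Big\{\frac{N_2}{N_r},\ \Big(1+\frac{N_2}{p^*+N_r}\Big)^2-1\Big\},\qquad M=N_2\Big(1+\frac{N_r}{N_1}\Big).$$

**Theorem 3 (Vanishing gap without feedback).** Let $N_1>0$, $P=\min\{P_1,P_2\}\ge16M$ and $\delta=2\sqrt{M/P}$. Let $(R_0,R_1)\in\mathcal R^o$, and suppose that

(i) $R_1\ge R^*$, or

(ii) $P_2+N_2\ge\gamma^*(P_1+N_r)$.

Then $\big((R_0-\delta)^+,(R_1-\delta)^+\big)\in\mathcal C_s^d$. Under (ii), therefore, $\mathcal R^o$ is the secrecy capacity region to within $\delta$ bits per message.

*Proof.* Put $u=p+N_r$. For $\Delta=N_rN_2/p$, the right sides of (2.5) and (2.6) are $u^2/(N_r(u+N_2))$ and $4^{f(p)}$. The first minus the second has the sign of
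$$u^2\big(N_1(p+N_2)+N_rN_2\big)-N_rN_2(u+N_1)(u+N_2)=N_1pu(u+N_2)-N_rN_2^2(u+N_1).$$
Hence $g=2^{f(p)}$ is admissible whenever $p\ge p^*$. With $u^*=p^*+N_r$, we also have
$$4^{R^*}=\frac{u^{*2}}{N_r(u^*+N_2)}. \tag{2.9}$$
Moreover, (2.8) gives $p^*\le N_2\sqrt{N_r/N_1}\le M$.

*Case (i).* Take $\alpha,p$ from (2.2) and lower $p$ until $f(p)=R_1$. Then $p\ge p^*$. Let $t=\sqrt{MP}$ and $p'=\min\{p,t\}\ge p^*$. Apply Theorem 2 with $p'$ in place of $p$ and
$$q=t,\qquad \Delta=N_rN_2/p',\qquad g=2^{f(p')},\qquad P_j'=(1-\delta)P_j.$$
The power conditions hold because $\delta P=2t$.

If $p>t$, then $f(p)-f(p')\le\frac12\log(N_2/N_1)-f(t)\le C(M/t)$. Since $\sigma^2\le N_rN_2/N_1\le M$, we also have
$$0\le f(p')-C(a/N_r)=\tfrac12\log\frac{N_r+\sigma^2}{N_r+a}\le\tfrac12\log\frac{\sigma^2}a\le C(M/t).$$
So the confidential rate in (2.7) lies between $R_1-\log(1+\delta/2)\ge R_1-\delta$ and $R_1$.

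By (2.2) and $C(a/N_r)\le R_1$, both common rates in (2.7) are at least $R_0+\frac12\log(1-\delta)$. This is at least $R_0-\delta$, because $\delta\le\frac12$.

*Case (ii), with $R_1<R^*$.* Let $C_r=C(P_1/N_r)$, which exceeds $R^*$. Since $\gamma^*\ge N_2/N_r$, we have $(P_1+P_2)/(N_r+N_2)\ge P_1/N_r$. Thus DF [4] achieves $(C_r,0)$.

By (2.9), the pair $(C_r-R^*,R^*)$ satisfies (2.2) with $\alpha=1$ and $p=p^*$ exactly when
$$\Big(1+\frac{N_2}{u^*}\Big)^2\le1+\frac{P_2+N_2}{P_1+N_r}.$$
This follows from (ii), so case (i) applies to that pair. Since $R_0\le C_r-R_1$, time sharing between the two pairs completes the proof. ∎

**Remark 2.**

- By (2.9), $u^{*2}\ge N_r(u^*+N_2)$, and so $N_2/N_r\le\gamma^*\le2N_2/N_r$.
- Taking $R_0=0$ and $R_1=f(P)$ shows that the secrecy capacity tends to $\frac12\log(N_2/N_1)$ as $P\to\infty$, for any power ratio and any $N_r$.
- Theorem 3 does not cover $R_1<R^*$ when (ii) fails.

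## III. Consequences for the Degraded Gaussian Channel

### A. The high-SNR boundary in closed form

Let $N_1>0$ and $P_2=\gamma P_1$, and fix $\gamma>0$ and $0\le R_1<\frac12\log(N_2/N_1)$. Suppose that (i) holds, or that (ii) holds for all large $P_1$. Put
$$z=\frac{(N_2-N_1)(N_2+4^{R_1}N_r)}{N_2-4^{R_1}N_1},\qquad \eta=\frac{4^{R_1}N_r}{z}.$$
Then, as $P_1\to\infty$,
$$\max\{R_0:(R_0,R_1)\in\mathcal C_s\}=\frac12\log\frac{\alpha^*P_1}{N_r}-R_1+o(1), \tag{3.1}$$
where
$$\alpha^*=\begin{cases}1,&\eta(1+\gamma)\ge1,\\ \eta\big(\sqrt{1-\eta\gamma}+\sqrt{\gamma(1-\eta)}\big)^2,&\text{otherwise.}\end{cases}$$

Indeed, $f(p)=R_1$ is equivalent to $p+N_r+N_2=z$, and
$$\alpha^*=\max_\alpha\min\big\{\alpha,\ \eta\big(1+\gamma+2\sqrt{(1-\alpha)\gamma}\big)\big\}.$$
The upper bound in (3.1) follows from (2.2). The lower bound follows from Theorem 3, applied at the rate $R_1+\delta$, and continuity in $R_1$.

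### B. An exact result for deterministic encoders

Without a relay, a deterministic encoder has zero secrecy rate on a Gaussian wiretap channel. With a relay the rate can be positive however small $N_2$ is.

**Theorem 4 (Deterministic encoder).** Let $q=\min\{P_1,P_2/2\}$. If $N_1=0$, then for all $P_1,P_2,N_r,N_2>0$,
$$\max\{R_1:(0,R_1)\in\mathcal C_s^d\}=C\Big(\frac{q(P_2-q)}{P_2N_r}\Big). \tag{3.2}$$
If $N_1>0$, the right side is an upper bound.

*Proof.* In Theorem 2 take $p=P_2-q$, choose $g$ with equality in (2.5), and let $\Delta\to0$. For $N_1=0$, (2.6) holds. Also $\sigma^2\to p$, so $a\to qp/(q+p)$. The converse is in Appendix E. ∎

### C. Numerical results

Take the noise variances of [8], namely $N_r=N_1=2$ and $N_2=8$. Then $p^*\approx5.32$, $R^*\approx0.403$, $\gamma^*=4$ and $M=16$.

The first power ratio used in [8] is $P_2=4P_1$, which satisfies (ii). For $P_1\ge256$, the whole region is determined to within $8/\sqrt{P_1}$ bits. For every $R_1\le\frac12\log2.4\approx0.63$, the sum rate approaches $C(P_1/N_r)$, which is an upper bound even without secrecy.

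The second ratio is $P_2=2P_1$. Here (3.1) gives the limiting boundary for $R_1\ge R^*$. Below $R^*$, a numerical evaluation puts time sharing within about $0.015$ bit of the limiting outer bound.

### D. Comparison with the previously known results

The single-letter DF and NF secrecy rates of [7], [8] are bounded by expressions $I(V;Y|U)-I(V;Z|U)$ with $(U,V)\to(X,X_1)\to(Y,Z)$. For (2.1), such an expression is at most
$$\frac12\log\frac{N_r+N_2}{N_r+N_1}.$$
In the example this is $0.661$ bit, whereas the secrecy capacity tends to $1$ bit.

The outer bounds [7, Theorem 1] (as stated in the arXiv version) and [8, Theorem 1] have the same form, so they cannot hold with their stated Markov chains. Their auxiliary variables contain future channel outputs, and these depend on the present relay output.

The failure also occurs with finite alphabets. Let the inputs be binary, let $\Lambda$ be a fair noise bit, and put $Y_1=(X,\Lambda)$, $Y=(X_1,\Lambda)$ and $Z=X_1$. Both bounds give zero secrecy rate. Yet the relay rule $X_{1,i}=X_{i-1}\oplus\Lambda_{i-1}$ achieves rate 1 with no leakage.

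## IV. Conclusion

We have found the secrecy capacity region of the degraded Gaussian relay broadcast channel with feedback from the relay. For positive noise variances and a strong relay, a deterministic transmitter approaches this region at high SNR without feedback. For a weaker relay it does so at confidential rates $R_1\ge R^*$. Smaller confidential rates with a weak relay, and the exact region without feedback at finite SNR, remain open.

## Appendix A. Proof of the Converse of Theorem 1

Write $W=(W_0,W_1)$ and $S^n=Y_1^n+X_1^n$. For $n$-vectors, let $\mathsf N(\cdot|\cdot)=2^{2h(\cdot|\cdot)/n}/(2\pi e)$. Define $\varrho$ by $\frac1n\sum_iE[X_iX_{1,i}]=\varrho\sqrt{P_1P_2}$, and let $\alpha=1-\varrho^2$. Then $X_i-\varrho\sqrt{P_1/P_2}\,X_{1,i}$ has average power at most $\alpha P_1$, and $X_i+X_{1,i}$ has average power at most $\Pi(\alpha)$.

**(Bound on $R_0+R_1$.)** By Fano's inequality,
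$$\begin{aligned}n(R_0+R_1)-o(n)&\le I(W;Y_1^n|\omega)\le h(Y_1^n|\omega)-nh(Z_r)\\&\le\sum_ih(Y_{1,i}|X_{1,i})-nh(Z_r)\le nC(\alpha P_1/N_r).\end{aligned} \tag{A1}$$

**(Bound on $R_0$.)** The noise $Z_{r,i}$ is independent of $(W,S^{i-1},X_i,X_{1,i})$, with or without feedback. The chain rule gives
$$\mathsf N(S^n|W)\ge N_r. \tag{A2}$$
Define $p$ by $\mathsf N(Z^n|W_0)=p+N_r+N_2$. Then $p\ge0$ by (A2) and the entropy power inequality (EPI), and $p\le\Pi(\alpha)$ by the power bound. The second inequality of (2.2) follows from $nR_0\le h(Z^n)-h(Z^n|W_0)+o(n)$.

**(Bound on $R_1$.)** Given $W_0$, the vector $Z^n$ has the law of $Y^n$ plus independent noise of variance $N_2-N_1$. The EPI gives
$$\mathsf N(Y^n|W_0)\le p+N_r+N_1. \tag{A3}$$
Next, $I(W_1;Z^n|W_0)\le I(W_1;Z^n)+H(W_0|Z^n)=o(n)$. Hence $\mathsf N(Z^n|W)=p+N_r+N_2-o(1)$.

Costa's inequality [18] states that
$$\mathsf N(S+\sqrt\lambda\,\Gamma)\ge(1-\lambda)\mathsf N(S)+\lambda\mathsf N(S+\Gamma)$$
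for $0\le\lambda\le1$ and white Gaussian $\Gamma$ independent of $S$. It also holds conditionally on $W$, by convexity of $\log(2^x+2^y)$. With $\lambda=N_1/N_2$ and (A2), it gives
$$\mathsf N(Y^n|W)\ge N_r+N_1+pN_1/N_2-o(1). \tag{A4}$$
Since $nR_1\le h(Y^n|W_0)-h(Y^n|W)+o(n)$, (A3) and (A4) yield $R_1\le f(p)+o(1)$. Passing to a subsequence along which $(\alpha,p)$ converges proves the converse.

**(Proof of (2.3).)** Without feedback,
$$h(Y_1^n|\omega)-nh(Z_r)=I(X^n;Y_1^n)\ge I(W;Y^n)+I(X^n;Z^n|W).$$
The last term is at least $I(X^n;Z^n|W_0)-o(n)$. Now use (A1). ∎

## Appendix B. A Lemma on Tree Codes

Let $V=(V_0,\dots,V_B)$ and $\Omega$ be jointly Gaussian, with $r_b=I(V_b;\Omega|V^{b-1})<\infty$. Each $V_b$ may be a vector. Boldface denotes sequences of length $n$.

In a random *tree code* $\mathcal T$ with rates $\rho_0,\dots,\rho_B$, each node $(k_0,\dots,k_{b-1})$ has $\lceil2^{n\rho_b}\rceil$ children. Their labels $\mathbf V_b$ are drawn independently from the product of $P_{V_b|V^{b-1}}$, given the labels on the path from the root.

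Under the *ideal law*, a leaf $K=(K_0,\dots,K_B)$ is chosen uniformly, and $\boldsymbol\Omega$ is generated from its labels $\mathbf V$ through the memoryless channel $P_{\Omega|V}$. Averaged over $\mathcal T$, the pair $(\mathbf V,\boldsymbol\Omega)$ is then i.i.d. with law $P_{V\Omega}$.

**Lemma 1.**

(a) Suppose that $\rho_b>r_b$ and that $P_{V_b|\Omega,V^{b-1}}$ depends on $\Omega$ only through a function $A_b$ of $\Omega$. Let $\boldsymbol\Omega$ be i.i.d. and independent of $\mathcal T$. Choose $K_0,K_1,\dots$ in turn, giving each child a probability proportional to the value of $dP^n_{V_b|A_b,V^{b-1}}/dP^n_{V_b|V^{b-1}}$ at its label. Then the law of $(\mathcal T,K,\boldsymbol\Omega)$ is within $o(1)$ of the ideal law in total variation.

(b) Let $O$ be a linear function of $(V,\Omega)$ with $I(V;O)<\infty$, and put
$$\rho(O)=\max_{0\le b\le B+1}\Big[\sum_{j\ge b}\rho_j-I(V_b^B;O|V^{b-1})\Big].$$
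Under the ideal law, $K$ can be recovered with vanishing error from $\mathbf O$, $\mathcal T$ and a random bin index of any rate above $\rho(O)$. Moreover,
$$H(K|\mathbf O,\mathcal T)\le n\rho(O)+o(n),\qquad I(K;\mathbf O|\mathcal T)\le nI(V;O).$$

*Proof.* (a) Define a law $\mathbb P_b$ as follows. The indices $K_0,\dots,K_{b-1}$ are uniform, $\boldsymbol\Omega$ is generated from their labels through $P_{\Omega|V^{b-1}}$, and the stated rule chooses the other indices. Thus $\mathbb P_0$ is the actual law and $\mathbb P_{B+1}$ is the ideal law.

By Bayes' rule, $\mathbb P_b$ and $\mathbb P_{b+1}$ give the same conditional law to $K_b^B$ given $(\mathcal T,K^{b-1},\boldsymbol\Omega)$. The soft-covering bound [20, Sec. VII], applied conditionally on $\mathbf V^{b-1}$, bounds the distance between the remaining marginals by
$$\Pr\{\imath(\mathbf V_b;\boldsymbol\Omega|\mathbf V^{b-1})>n(r_b+\epsilon)\}+2^{-n(\rho_b-r_b-\epsilon)/2}.$$
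Here $\imath$ is the information density under the i.i.d. law. Both terms vanish for small $\epsilon>0$. Sum over $b$.

(b) Accept a leaf in the given bin if, for every $b$, its labels satisfy
$$\imath(\mathbf V_b^B;\mathbf O|\mathbf V^{b-1})>n\big(I(V_b^B;O|V^{b-1})-\epsilon\big).$$
The true leaf passes with probability tending to one.

Consider a leaf that first differs from $K$ at level $b$. Given $\mathbf V^{b-1}$, its later labels are independent of $\mathbf O$. It therefore passes with probability at most $2^{-n(I(V_b^B;O|V^{b-1})-\epsilon)}$. The union bound proves recoverability, and Fano's inequality gives the entropy bound. Finally, $I(K;\mathbf O|\mathcal T)\le I(\mathbf V;\mathbf O)=nI(V;O)$. ∎

We also need a continuity bound. If two laws of $(W,O)$ are at total variation distance $\epsilon$ and $W$ takes values in a finite set $\mathcal W$, then their values of $H(W|O)$ differ by at most
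$$1+\epsilon\log|\mathcal W|. \tag{A5}$$
To see this, write both laws as mixtures with a common component of weight $1-\epsilon$, and condition on the component.

## Appendix C. Proof of Theorem 2

Since $\mathcal C_s^d$ is closed, we may lower $q$ and the positive rates slightly. The power conditions are then strict, and so is (2.7) for each positive rate. A *constant* below is a number that depends on neither $n$ nor the number of blocks $B$.

**A Gaussian model.** Let $\kappa=p/(p+N_r)$. By (2.5), $g^2<1/(1-\kappa)$, and hence $\sigma^2<p$. Take the following independent centered Gaussian variables.

| Variable | Variance |
|---|---|
| $U_1,\dots,U_B$ | $q(1-g^{-2})$ |
| $\theta_{B+1}$ | $q$ |
| relay noises $w_0,\dots,w_B$ | $N_r$ |
| receiver noises $Z_1(b),Z_2(b)$, $0\le b\le B$ | $N_1,\ N_2$ |
| $Q_0$ | $p-\sigma^2$ |
| $Q_1,\dots,Q_B$ | $\Delta$ |
| $E_1,\dots,E_B$ | $p-g^2(\kappa N_r+\kappa^2\Delta)$ |

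The last variance is nonnegative by (2.5). Let $\Omega$ consist of the first four rows. Define
$$\theta_b=U_b+\theta_{b+1}/g,\qquad\theta=\theta_1,\qquad G_b=g^{b-1}\theta-\theta_b=\sum_{j<b}g^{b-j}U_j.$$
Each $\theta_b$ has variance $q$. Put $A_0=\theta+\sqrt{g^2-1}\,w_0$ and $L_1=V_0=A_0+Q_0$. For $b\ge1$, put
$$A_b=g^{b-1}\theta+w_b,\qquad S_b=A_b-L_b,\qquad T_b=S_b+Q_b,$$
$$V_b=(T_b,E_b),\qquad L_{b+1}=g(L_b+\kappa T_b)-E_b.$$
Thus $L_b$ is a function of $V^{b-1}$, and the dependence condition of Lemma 1(a) holds. Let $\tilde Y_b=S_b+Z_1(b)$ and $\tilde Z_b=S_b+Z_2(b)$, and write $\tilde Y=\tilde Y_1^B$ and $\tilde Z=\tilde Z_1^B$.

The error $e_b=g^{b-1}\theta-L_b$ obeys
$$e_1=-\sqrt{g^2-1}\,w_0-Q_0,\qquad S_b=e_b+w_b,\qquad e_{b+1}=g(e_b-\kappa S_b-\kappa Q_b)+E_b. \tag{A6}$$
We record four facts.

*Fact 1.* The variables $e_b$ and $S_b$ are jointly independent of $(U_1^B,\theta_{B+1})$. Each $e_b$ has variance $p$, and the $S_b$ are i.i.d. with variance $p+N_r$.

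The independence is visible in (A6). Suppose that $e_b$ has variance $p$ and is independent of $S^{b-1}$. Then $e_b-\kappa S_b$ has variance $\kappa N_r$ and is independent of $S^b$. So $e_{b+1}$ has variance $p$ and is independent of $S^b$, and induction applies.

*Fact 2.* $I(e_b;S_b^B)\le c_1$ for a constant $c_1$.

Let $\varphi=g(1-\kappa)$, so that $\varphi^2<1-\kappa$. By (A6), $\mathrm{Cov}(e_b,S_j)=p\varphi^{j-b}$ for $j\ge b$. By Fact 1, $S_b^B$ explains at most the fraction $\kappa/(1-\varphi^2)<1$ of the variance of $e_b$.

*Fact 3.* For $0\le b\le B$,
$$ag^{-2b}\le\mathrm{Var}(\theta|A_0^b)\le\mathrm{Var}(\theta|V^b)\le pg^{-2b}.$$

The first inequality holds because $1/\mathrm{Var}(\theta|A_0^b)=1/q+g^{2b}/\sigma^2$. The second is data processing. The third holds because $\theta-g^{-b}L_{b+1}=g^{-b}e_{b+1}$. Put $c_2=\frac12\log(p/a)$.

*Fact 4.* Given $(\theta,V^b)$, the errors $e_1^{b+1}$ are known, and $w_1,\dots,w_b$ are independent with variance $D=N_r\Delta/(N_r+\Delta)$. Also, for $b\ge1$,
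$$I(V_b;\Omega|\theta,V^{b-1})=\mu:=C(N_r/\Delta).$$

Both statements follow from $T_b-e_b=w_b+Q_b$.

Since $4^\mu(D+N_i)=N_r+N_i+N_rN_i/\Delta$, conditions (2.6) and (2.4) become
$$\log g+\mu\le\frac12\log\frac{p+N_r+N_1}{D+N_1},\qquad \mu\ge\frac12\log\frac{p+N_r+N_2}{D+N_2}. \tag{A7}$$

We now bound $\rho(\tilde Y)$ for the tree rates $\rho_b=r_b+1/(B+1)$. Let $b\ge1$ and $m=B-b+1$. By Facts 3 and 4,
$$\sum_{j\ge b}r_j=I(V_b^B;\theta|V^{b-1})+m\mu\le m(\log g+\mu)+c_2.$$
The variables $\tilde Y_b^B$ depend on earlier blocks only through $e_b$. They are also functions of $A_0^B$, $V$ and independent noise. Hence, by Facts 1–4,
$$\begin{aligned}I(V_b^B;\tilde Y|V^{b-1})&\ge h(\tilde Y_b^B|e_b)-h(\tilde Y_b^B|V,\theta)-I(\theta;A_0^B|V)\\&\ge\frac m2\log\frac{p+N_r+N_1}{D+N_1}-c_1-c_2.\end{aligned}$$
With (A7), this gives $\rho(\tilde Y)<c:=r_0+c_1+2c_2+2$, which is a constant.

**Code Construction.** There are blocks $0,1,\dots,B$ and a constant number of closing blocks, all of length $n$. Fix a constant $B_0$ with $pg^{-2B_0}\le\sigma^2$. Generate the following independently.

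- For $1\le b\le B$, generate $2^{nR_1}$ i.i.d. codewords $\mathbf U_b$, with only one codeword when $b>B-B_0$. Generate one i.i.d. sequence $\boldsymbol\theta_{B+1}$.
- For $1\le b\le B$, generate i.i.d. Gaussian codewords $\boldsymbol\xi_b(m_{b-1})$ and $\boldsymbol\xi_b'(m_{b-1},m_b)$, of powers $1$ and $\alpha P_1'$. The parts $m_1,\dots,m_{B-1}$ of $W_0$ have rate $R_0$, and $m_0=m_B=1$.
- Generate the tree code $\mathcal T$ and a random binning of its leaves at rate $c$.

**Encoding.** The message $W_1$ selects $\mathbf U_1,\dots,\mathbf U_B$, which determine every $\boldsymbol\theta_b$.

In block 0 the transmitter sends $\boldsymbol\theta/\sqrt{g^2-1}$ and the relay is silent. The relay thereby obtains $\mathbf A_0$, and it chooses $K_0$ as in Lemma 1(a). In block $b$, for $1\le b\le B$, the inputs are
$$\mathbf X=\boldsymbol\theta_b+\sqrt{(1-\alpha)P_1'}\,\boldsymbol\xi_b+\boldsymbol\xi_b',\qquad \mathbf X_1=\mathbf G_b-\mathbf L_b+\sqrt{P_2'}\,\boldsymbol\xi_b.$$
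The relay computes $\mathbf G_b$ from the decoded codewords and $\mathbf L_b$ from the labels of $K^{b-1}$. Since $\mathbf G_b-\mathbf L_b=\mathbf e_b-\boldsymbol\theta_b$, the receivers observe the common signal plus $\tilde{\mathbf Y}_b$ and $\tilde{\mathbf Z}_b$, respectively.

In the closing blocks the transmitter is silent, and the relay sends the bin index of $K$ to receiver 1 with a point-to-point code. A terminal that would exceed its energy budget sends zeros instead.

We first analyze a system in which the relay's message estimates are corrected after each block and no energy cutoff is applied. Averaged over the codebooks, $\boldsymbol\Omega$ is i.i.d. there, so Lemma 1(a) lets us pass to the ideal law. Under both laws, the messages, the unsent $\mathbf U$-codewords, the common codebooks and the binning are independent of $(\mathcal T,K,\boldsymbol\Omega)$.

**Decoding.** Under the ideal law, each message decoder below sees a Gaussian codeword in independent i.i.d. Gaussian noise.

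1) *At the relay.* Before block $b$ the relay holds $\mathbf F_b$, equal to $\boldsymbol\theta_b$ plus noise of variance $\sigma^2$ that depends only on $\mathbf w_0,\dots,\mathbf w_{b-1}$. Initially $\mathbf F_1=\mathbf A_0$.

From its output it subtracts the $\boldsymbol\xi_b$ term and $q\mathbf F_b/(q+\sigma^2)$. This leaves $\boldsymbol\xi_b'$ in noise of variance $a+N_r$, so it decodes $m_b$. It then knows $\boldsymbol\theta_b+\mathbf w_b$, hence $\mathbf A_b$, and it chooses $K_b$. Next it forms
$$\mathbf F_b'=g^{-2}\big(\mathbf F_b+(g^2-1)(\boldsymbol\theta_b+\mathbf w_b)\big),$$
which is $\boldsymbol\theta_b$ plus noise of variance $\sigma^2/g^2$. It thus sees $\mathbf U_b$ in total noise of variance $(q+\sigma^2)/g^2$. The SNR is $a/N_r$, so it decodes $\mathbf U_b$. Finally, it sets $\mathbf F_{b+1}=g(\mathbf F_b'-\mathbf U_b)$.

2) *The common message.* Both receivers decode backward. Given $m_b$, block $b$ carries $m_{b-1}$ in a codeword of power $\Pi'(\alpha)$. The noise has variance at most $p+N_r+N_2$, so (2.7) suffices.

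3) *The confidential message.* Receiver 1 removes the common signal and recovers $K$ by Lemma 1(b). It then knows $\mathbf L_{B+1}$. Having decoded $\mathbf U_1,\dots,\mathbf U_{j-1}$, it forms
$$g^{j-1-B}\mathbf L_{B+1}-\mathbf G_j=\mathbf U_j+\boldsymbol\theta_{j+1}/g-g^{j-1-B}\mathbf e_{B+1}.$$
For $j\le B-B_0$ the noise variance is at most $(q+\sigma^2)/g^2$, so it decodes $\mathbf U_j$.

By Fact 1, the powers in blocks $1,\dots,B$ are $q+P_1'$ and $q+p+P_2'$. For large $B$, the energy cutoff is therefore reached with probability $o(1)$. The real system agrees with the corrected one unless the relay errs or the cutoff is reached. Hence it too is within $o(1)$ of the ideal law, and its error probability vanishes.

**Equivocation Analysis.** Under the ideal law, use the identity
$$I(\boldsymbol\theta;\tilde{\mathbf Z}|\mathcal T)=I(\boldsymbol\theta;\tilde{\mathbf Z}|K,\mathcal T)+I(K;\boldsymbol\theta|\mathcal T)+I(K;\tilde{\mathbf Z}|\mathcal T)-I(K;\boldsymbol\theta,\tilde{\mathbf Z}|\mathcal T).$$
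The first term equals $nI(\theta;\tilde Z|V)$. By Lemma 1(b), the next two are at most $nI(V;\theta)$ and $nI(V;\tilde Z)$. Since $I(\theta;\tilde Z)=0$ by Fact 1, these three quantities sum to $nI(V;\theta,\tilde Z)$.

Lemma 1(b) with $O=(\theta,\tilde Z)$ shows that the last mutual information is at least
$$n\min_b\Big[\sum_{j<b}r_j+I(V_b^B;\theta,\tilde Z|V^{b-1})\Big]-o(n).$$
Because $\sum_{j<b}r_j=I(V^{b-1};\theta)+I(V^{b-1};\Omega|\theta)$, we obtain
$$I(\boldsymbol\theta;\tilde{\mathbf Z}|\mathcal T)\le n\max_{0\le b\le B+1}\big[I(V^{b-1};\tilde Z|\theta)-I(V^{b-1};\Omega|\theta)\big]+o(n).$$
The bracket is zero for $b=0$. For $b\ge1$, Facts 1 and 4 give $I(V^{b-1};\Omega|\theta)\ge(b-1)\mu$ and
$$I(V^{b-1};\tilde Z|\theta)=\frac{b-1}2\log\frac{p+N_r+N_2}{D+N_2}+I(e_b;\tilde Z_b^B).$$
By (A7) and Fact 2,
$$I(\boldsymbol\theta;\tilde{\mathbf Z}|\mathcal T)\le nc_1+o(n). \tag{A8}$$

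Give receiver 2 all the codebooks, $W_0$ and the bin index. The message $W_1$ and the $\mathbf U$-codebooks, including $\boldsymbol\theta_{B+1}$, affect $(\tilde{\mathbf Z},\mathcal T)$ only through $\boldsymbol\theta$. So (A8) bounds the leakage of blocks $1,\dots,B$.

The bin index adds at most $nc+1$, and it accounts for the closing blocks. Block 0 adds at most $nC\big((q/(g^2-1)+N_r)/N_2\big)$, because its receiver noise is independent of everything else. The total leakage is therefore at most $nc_3+o(n)$ for a constant $c_3$. By (A5), the same holds in the real system.

By Markov's inequality, some realization of the codebooks has vanishing error probability and leakage $O(1/B)$ per channel use. Its encoder is deterministic. Let $n\to\infty$ and then $B\to\infty$. ∎

## Appendix D. Proof of the Direct Part of Theorem 1

Let $(R_0,R_1,\alpha,p)$ satisfy (2.2). The case $R_1=0$ is in [4], so assume $R_1>0$. We transmit at slightly smaller rates.

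Put $\Pi_c=\Pi(\alpha)-\alpha P_1=(\sqrt{(1-\alpha)P_1}+\sqrt{P_2})^2$. A sequence known to both terminals can be delivered with power $\Pi_c$, at costs $(1-\alpha)P_1$ and $P_2$. In this appendix let
$$a=\max\{N_r(4^{R_1}-1),\ p-\Pi_c\},\qquad \Delta=N_rN_2/p,\qquad \mu=C(N_r/\Delta).$$
Then $a\le\min\{p,\alpha P_1\}$ and $p-a\le\Pi_c$.

**Code Construction.** Let $\Omega$ consist of the channel noises. Let $U_b,E_b,Q_b$ be independent Gaussian variables of variances $a$, $p-a$ and $\Delta$. Put $E_0=0$ and $T_b=w_b+Q_b$. Use a tree code with the levels
$$U_1,\ (T_1,E_1),\ U_2,\ (T_2,E_2),\ \dots,\ U_B,\ (T_B,E_B).$$
The $U$-levels have rate $R_1$ and the other levels have rate $\mu+1/B$. At a $U$-level the rule of Lemma 1(a) is a uniform choice, so a part of $W_1$ can make it.

The common code is as in Appendix C, with fresh power $\alpha P_1-a$ and jointly delivered power $\Pi_c-(p-a)$.

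**Encoding.** Both terminals are silent in block 0, which provides slack in the power constraints. Through the feedback they share a sample of $Z_r$, and they take the fractional part of a large multiple of it as a seed. Given receiver 2's output, the sample is Gaussian with positive variance. The seed is therefore arbitrarily close in total variation to a uniform variable independent of that output.

With the seed and the feedback, both terminals make the same choices in the tree. In block $b$, the transmitter sends $\mathbf U_b$ and the two terminals jointly deliver $\mathbf E_{b-1}$, on top of the common signal. A bin index of $K$ follows in the closing blocks.

**Decoding.** For either value of $a$, (2.2) implies $R_0\le C((\alpha P_1-a)/(a+N_r))$. So the relay decodes the common part. It then decodes $\mathbf U_b$, since $R_1\le C(a/N_r)$, and learns $\mathbf w_b$. The receivers decode $W_0$ backward, by the second inequality of (2.2).

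After the common signal is removed, the outputs $\tilde Y_b,\tilde Z_b$ equal $E_{b-1}+U_b+w_b$ plus receiver noise. The tuples $(E_{b-1},U_b,T_b,\tilde Y_b,\tilde Z_b)$ are independent across $b$. For $b\ge2$,
$$I(E_{b-1},U_b,T_b;\tilde Y_b)=f(p)+\mu,\qquad I(E_{b-1},U_b,T_b;\tilde Z_b)=\mu,$$
and for $b=1$ the values are no larger.

A final segment of levels that starts in block $b$ has total rate at most $(B-b+1)(R_1+\mu)+1$. It contains the triples of blocks $b+1,\dots,B$. Hence $\rho(\tilde Y)\le R_1+\mu+1$, and a bin index of constant rate lets receiver 1 recover $K$, and with it $W_1$.

**Equivocation Analysis.** Given $W_1$, the possible leaves form a tree code whose $U$-levels have rate zero. For that tree, the same count gives $\rho(\tilde Z)\le\mu+1$. Under the ideal law, Lemma 1(b) yields
$$I(W_1;\tilde{\mathbf Z}|\mathcal T)=I(K;\tilde{\mathbf Z}|\mathcal T)-H(K|W_1)+H(K|W_1,\tilde{\mathbf Z},\mathcal T)\le nB\mu-nB\mu+n(\mu+1)+o(n).$$
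The bin index adds a constant multiple of $n$. The passage to the real system, the choice of codebooks and the limit $B\to\infty$ are as in Appendix C. ∎

## Appendix E. Proof of the Converse of Theorem 4

Let $\Psi(x,y)$ be the maximum of $C((v-v^2/r)/N_r)$ over $0\le v\le x$ and $v\le r\le y$, with $v^2/r=0$ at $r=0$. The function $\Psi$ is continuous, concave and nondecreasing, and $\Psi(P_1,P_2)$ is the right side of (3.2).

**Lemma 2.** For all $L,\epsilon>0$ there is $\zeta>0$ with the following property. If a law of $(X,X_1)$ has $EX^2+EX_1^2\le L$ and $I(X;Z)\le\zeta$ in one use of (2.1), then
$$I(X;Y_1|X_1)\le\Psi(EX^2,EX_1^2)+\epsilon.$$

*Proof.* Suppose that laws $\nu_k$ violate the conclusion while $I(X;Z)\to0$. Along a subsequence, they converge weakly to a law $\nu$ and their second moments converge. The second moments of $\nu$ are at most these limits.

Mutual information is weakly lower semicontinuous, so $X$ and $Z$ are independent under $\nu$. Dividing by the characteristic function of the noise shows that $X$ and $X+X_1$ are independent. Let $v=\mathrm{Var}_\nu X$ and $r=\mathrm{Var}_\nu X_1$. Then $\mathrm{Cov}_\nu(X,X_1)=-v$ and $v\le r$. So $X'=X+(v/r)X_1$, centered under $\nu$, has second moment $v-v^2/r$ under $\nu$. If $r=0$, take $v/r=0$.

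Under $\nu_k$ we have $I(X;Y_1|X_1)\le h(X'+Z_r)-h(Z_r)$. Condition on whether $|X'|>\tau$, an event of probability $O(\tau^{-2})$ uniformly in $k$. This costs at most the entropy of the event's indicator. Apply the Gaussian entropy bound to both conditional laws, and let $k\to\infty$ and then $\tau\to\infty$. We obtain
$$\limsup_kI(X;Y_1|X_1)\le C\big((v-v^2/r)/N_r\big)\le\lim_k\Psi(EX^2,EX_1^2),$$
which is a contradiction. ∎

Now take deterministic encoders that achieve $(0,R_1)$. Then
$$I(X^n;Z^n)\le I(W_1;Z^n)+H(W_0)=o(n).$$
Let $J$ be uniform on $\{1,\dots,n\}$ and let $\Theta=(J,Z^{J-1})$. Given $(Y_1^{i-1},\omega)$, the input $X_{1,i}$ is known and $Z^{i-1}$ is independent of $Y_{1,i}$. The chain in (A1) therefore gives
$$R_1\le I(X_J;Y_{1,J}|X_{1,J},\Theta)+o(1).$$
Also $I(X_J;Z_J|\Theta)\le\frac1nI(X^n;Z^n)=o(1)$.

By Markov's inequality, the values of $\Theta$ at which the hypothesis of Lemma 2 fails have probability $\beta\le(P_1+P_2)/L+o(1)$. They contribute at most $\beta\,C(P_1/(\beta N_r))$. By concavity of $\Psi$, the other values contribute at most $\Psi(P_1,P_2)+\epsilon$. Let $n\to\infty$, and then $L\to\infty$ and $\epsilon\to0$. ∎
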